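\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\H{{\mathcal H}}
\def\N{{\mathcal N}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\de{\delta}
\def\sp{\operatorname{span}}
\def\sign{\operatorname{sign}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Sharp Lebesgue-type inequalities for the Chebyshev greedy algorithm and bases of $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many iterations of the Weak Chebyshev Greedy Algorithm (WCGA) are needed to reach the error of best $m$-term approximation with respect to a basis of $L_p$. For $2<p<\infty$ we prove that $Cm(\ln m)^{(p-2)/(p-1)}$ iterations suffice for every greedy basis. The previous bound was $Cm^{2-2/p}$. The new bound is exact, logarithm included: it is attained by arbitrarily small perturbations of the Haar basis. For every unconditional basis we give two-sided bounds in terms of the dual basis. They show that the multivariate Haar basis is not almost greedy with respect to the WCGA, and that it fails only by a power of $\ln m$. For all $1<p<\infty$ we also find the optimal exponents for the classes of unconditional bases and of Schauder bases.
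\end{abstract}

\section{Introduction}

Our subject is the price, counted in terms, of replacing best sparse approximation by greedy approximation. We work in the real space $L_p=L_p([0,1]^d)$, $1<p<\infty$, with norm $\|\cdot\|$, and put $p':=p/(p-1)$. A dictionary $\D$ is a set of functions of norm one with dense span. All bases are normalized unless we say otherwise. We write $\sigma_m(f_0,\D)$ for the distance from $f_0$ to the set of $m$-sparse functions, that is, of linear combinations of $m$ elements of $\D$.

{\bf Problem.} How many iterations does a greedy algorithm need in order to reach the error $\sigma_m(f_0,\D)$, up to a constant factor?

We consider the following algorithm, introduced by Temlyakov \cite{T01}. Put $Jf:=|f|^{p-1}\sign f$ and $\<F,f\>:=\int Ff$. The norming functional of $f\ne0$ is $F_f=Jf/\|f\|^{p-1}$.

{\bf Weak Chebyshev Greedy Algorithm (WCGA).} Fix $t\in(0,1]$ and $f_0\in L_p$. For $n=1,2,\dots$ do the following.

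(1) Select $\varphi_n\in\D$ with $|\<Jf_{n-1},\varphi_n\>|\ge t\sup_{g\in\D}|\<Jf_{n-1},g\>|$.

(2) Find the best approximant $G_n$ to $f_0$ from $\Phi_n:=\sp\{\varphi_1,\dots,\varphi_n\}$.

(3) Put $f_n:=f_0-G_n$.

The approximant $G_n\in\Phi_n$ is characterized by the condition that $Jf_n$ annihilates $\Phi_n$. We call $|\<Jf,g\>|$ the correlation of $f$ with $g$.

Fix $t$ and a number $C_0\ge2$. Let $\N(m,\D)$ be the least $n$ such that the Lebesgue-type inequality
$$
\|f_n\|\le C_0\,\sigma_m(f_0,\D)
$$
holds for all $f_0$ and all realizations of the WCGA. We prove upper bounds with $C_0=2$ and any $t$, and lower bounds with $t=1$ and any $C_0$. Thus all results hold for every choice of these parameters. The signs $\lesssim$, $\gtrsim$, $\asymp$ refer to large values of the variable, with constants that may depend on $p$, $t$, $C_0$ and $\D$. In the terminology of \cite{T}, $\D$ is almost greedy with respect to the WCGA if $\N(m,\D)\lesssim m$ for some $C_0$.

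The bases best suited to sparse approximation are the {\it greedy} bases, for which keeping the $m$ largest coefficients gives an error at most $C\sigma_m$. By \cite{KT} they are exactly the unconditional bases that are democratic, which means that sums of equally many basis elements have comparable norms. The main example is the univariate Haar basis $\H_p$ (see \cite{T98}). For the WCGA the following is known.

\begin{Theorem}[\cite{T}, Example 3; \cite{D}, Theorem 1.22]\label{T1.1}
Every unconditional basis $\Psi$ of $L_p$ satisfies $\N(m,\Psi)\lesssim m^{\max(2/p',\,p'/2)}$ for a suitable $C_0$. If $1<p\le2$ and $\Psi$ is greedy, then $\N(m,\Psi)\lesssim m$.
\end{Theorem}

Dilworth, Garrig\'os, Hern\'andez, Kutzarova and Temlyakov \cite{D} asked whether the power $2/p'$ can be lowered for greedy bases when $p>2$. By analogy with the case $p\le 2$ one could expect the answer $\N(m,\Psi)\lesssim m$. Our main result gives the exact answer, which is different. Throughout the paper
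$$
\theta:=\frac{p-2}{p-1}=p'\Big(1-\frac2p\Big)=2-p'.
$$

\begin{Theorem}\label{T1.2} Let $2<p<\infty$.

{\rm(i)} Every greedy basis $\Psi$ of $L_p$ satisfies $\N(m,\Psi)\lesssim m(\ln m)^{\theta}$.

{\rm(ii)} For every $\e\in(0,1)$ there is an operator $T$ on $L_p([0,1])$ with $\|T-I\|<\e$ such that $\Psi:=T\H_p$ is a normalized greedy basis and
$$
\N(m,\Psi)\asymp m(\ln m)^{\theta}.
$$
\end{Theorem}

Part (i) is a special case of Theorem \ref{T2.2} below, which bounds $\N(m,\Psi)$ from both sides for every unconditional basis. Another special case is the tensor product Haar basis $\H_p^d$. For this basis and $p>2$ the best published bound is $m^{2/p'}$ (\cite{T}, Example 4; see also \cite{D}, Remark 1.21).

\begin{Theorem}\label{T1.3} For $2<p<\infty$ and $d\ge2$ we have
$$
m(\ln m)^{(d-1)\theta/2}\lesssim \N(m,\H_p^d)\lesssim m(\ln m)^{(d+1)\theta/2}.
$$
\end{Theorem}

For $p>2$ this gives a negative answer to Problem 21 of \cite{AAT}, which asks whether $\H_p^d$ is almost greedy with respect to the WCGA. The closest earlier result is Theorem 1.19 of \cite{D}. It gives the exact order for $p\le2$, after the $L_p$ norm has been replaced by the Littlewood--Paley norm.

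Problem 22 of \cite{AAT} and Open problem 29 of \cite{T25} ask for the best bounds that hold for all Schauder bases and for all unconditional bases of $L_p$. We answer both.

\begin{Theorem}\label{T1.4} Let $1<p<\infty$.

{\rm(i)} There is an unconditional basis $\Psi$ of $L_p$ with $\N(m,\Psi)\asymp m^{\max(2/p',\,p'/2)}$.

{\rm(ii)} Each Schauder basis $\Psi$ of $L_p$ satisfies $\N(m,\Psi)\lesssim m^\gamma$ with some $\gamma=\gamma(\Psi)<\max(2,p')$. For each $\gamma<\max(2,p')$ there is a Schauder basis with $\N(m,\Psi)\gtrsim m^\gamma$.
\end{Theorem}

General results are stated in Section 2 and proved in Section 3. Section 4 applies them to bases and contains the constructions for Theorems \ref{T1.2} and \ref{T1.4}.

We borrow two ideas. Li and Zhang \cite{LZ} recently used a Rademacher--Menshov maximal inequality to obtain entropy estimates for the Chebyshev greedy algorithm in $L_p$, $p>2$, which are sharp up to a logarithm. Inequality (\ref{max}) below is of the same kind. Also, our lower bounds hide a sparse function behind a smaller function that has larger correlations. This device was used for $\ell_p(\ell_q)$ in \cite{D}, Proposition 4.19.

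\section{Lebesgue-type inequalities in $L_p$. General results}

Let $\D=\{g_j\}$ be a countable dictionary. Our first condition is taken from \cite{T}, and we keep its name.

{\bf A3.} $\D$ has the $\ell_1$ incoherence property with parameters $K$, $D$, $V$ and $r\in(0,1]$ if for all finite $A\subset B$ with $|A|\le K$, $|B|\le D$ and all coefficients
$$
\sum_{j\in A}|c_j|\le V|A|^r\Big\|\sum_{j\in B}c_jg_j\Big\|.
$$

In \cite{T} this condition is combined with the modulus of smoothness of the space. In \cite{D} and \cite{G} it is combined with smoothness in the directions of the dictionary. In both approaches each iteration is estimated separately, by its worst case. Our second condition expresses that the worst case cannot occur for many elements at once.

{\bf S.} $\D$ has the square function property with parameters $W$ and $a\in[1/p,1/2]$ if for all finite $B$
$$
\Big\|\Big(\sum_{j\in B}g_j^2\Big)^{1/2}\Big\|\le W|B|^a.
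$$

For $p\ge2$ every dictionary satisfies {\bf S} with $a=1/2$, $W=1$. The bound of \cite{T}, Theorem 2.7, then has the power $K^{2r}$. When $a<1/2$ the next theorem lowers this power.

\begin{Theorem}\label{T2.1} Let $2<p<\infty$ and let $\D\subset L_p$ satisfy {\bf A3} and {\bf S} with $r\ge1-a$. Then the WCGA gives $\|f_n\|\le2\sigma_K(f_0,\D)$ whenever $K+n\le D$ and
$$
n\ge C(p)\Big(t^{-1}VWK^r\big(\ln(1+VK/t)\big)^{1-2/p}\Big)^{\frac1{1-a}}.
$$
\end{Theorem}

For unconditional bases we can say more. Let $\Psi=\{\psi_j\}$ be such a basis and let $\{\psi_j^*\}\subset L_{p'}$ be the dual basis. Denote by $U$ the supremum of the norms of the coefficient multipliers with entries in $[-1,1]$. It is the same for both bases. For a finite set $B$ put $1_B:=\sum_{j\in B}\psi_j$ and $1_B^*:=\sum_{j\in B}\psi_j^*$. Define
$$
\nu(u):=\max\big\{|B|:\ \|1_B^*\|_{p'}^{p'}\le u\big\},\qquad u>0.
$$
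For $p>2$ the space $L_{p'}$ has type $p'$ and cotype $2$, so $u\lesssim\nu(u)\lesssim u^{2/p'}$.

\begin{Theorem}\label{T2.2} Let $\Psi$ be an unconditional basis of $L_p$, $2<p<\infty$. There are positive constants $c=c(p,U,C_0)$ and $C=C(p,U,t)$ such that for all $m$
$$
\tfrac12\,\nu(cm)\le\N(m,\Psi)\le4\,\nu\big(Cm(\ln(m+1))^\theta\big).
$$
\end{Theorem}

\begin{Corollary}\label{C2.1} Let $2<p<\infty$. An unconditional basis of $L_p$ which is almost greedy with respect to the WCGA is democratic, and hence greedy.
\end{Corollary}

By Theorem \ref{T1.2}(ii) the converse is false.

\section{Proofs}

Unless we say otherwise, $C$ and $c$ denote positive constants depending only on $p$.

Consider the iterations $k=1,\dots,n$, where $f_{n-1}\ne0$. The selected elements are distinct. We group the iterations into {\it stages}
$$
Q_i:=\{k\le n:\ 2^{-i-1}<\|f_{k-1}\|\le2^{-i}\},\qquad i\in\mathbb Z.
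$$
For a nonempty stage put $\de_i:=\min_{k\in Q_i}|\<F_{f_{k-1}},\varphi_k\>|$. Sums involving $\de_i$ run over nonempty stages. The first lemma takes the place of the induction on the support used in \cite{Z}, \cite{LT} and \cite{T}.

\begin{Lemma}\label{L3.1} Let $1<p<\infty$ and let $\D$ satisfy {\bf A3}. If $\|f_{n-1}\|>2\sigma_K(f_0,\D)$ and $K+n-1\le D$, then
$$
\Big(\sum_i\de_i^{-1/r}\Big)^r\le 12\,t^{-1}VK^r.
$$
\end{Lemma}

\begin{proof}
Take $f=\sum_{j\in T}x_jg_j$ with $|T|\le K$ and $\e:=\|f_0-f\|<\|f_{n-1}\|/2$. Partition $T$ into sets $T_i$ as follows. If $g_j$ is selected during $Q_i$, put $j$ in $T_i$. Add all remaining indices to the set of the last nonempty stage.

Let $k$ be the first iteration of $Q_i$. For $j\in T_i$ the coefficient of $g_j$ in $f-G_{k-1}$ is $x_j$. Hence {\bf A3} gives
$$
\sum_{j\in T_i}|x_j|\le V|T_i|^r(\|f_{k-1}\|+\e)\le\tfrac32\,2^{-i}V|T_i|^r.
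$$
Now take any $k\in Q_i$ and put $F:=F_{f_{k-1}}$. This functional annihilates $G_{k-1}$ and all $g_j$ with $j\in T_l$, $l<i$. Therefore
$$
2^{-i-2}\le\|f_{k-1}\|-\e\le\<F,f\>\le t^{-1}|\<F,\varphi_k\>|\sum_{l\ge i}\sum_{j\in T_l}|x_j|.
$$
The two inequalities give $\de_i^{-1}\le6t^{-1}V\sum_{s\ge0}2^{-s}|T_{i+s}|^r$. Apply the triangle inequality in $\ell_{1/r}$ and use $\sum_i|T_i|\le K$.
\end{proof}

It remains to bound $|Q_i|$ in terms of $\de_i$. Put $q:=\min(p,2)$, so that $q'=\max(2,p')$. The smoothness of $L_p$ gives
$$
\|f_k\|\le\|f_{k-1}\|\big(1-c|\<F_{f_{k-1}},\varphi_k\>|^{q'}\big)
$$
(see \cite{D}, Proposition 2.6). Consequently
\begin{equation}\label{crude}
|Q_i|\le C\de_i^{-q'}.
\end{equation}
By Lemma \ref{L3.1}, if {\bf A3} holds with $K=D=\infty$ and $rq'\ge1$, then
\begin{equation}\label{power}
\N(m,\D)\lesssim m^{rq'}.
\end{equation}

For the rest of this section $p>2$, and we improve on (\ref{crude}). Put
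$$
\mathcal B(f,g):=\int(|f|+|g|)^{p-2}(f-g)^2,\qquad v(f):=|f|^{p/2}\sign f.
$$
We use the following standard inequalities:
\begin{gather}
c\,\mathcal B(f,g)\le\|f\|^p-\|g\|^p-p\<Jg,f-g\>\le C\,\mathcal B(f,g),\label{B1}\\
\|f-g\|^p\le\mathcal B(f,g),\qquad \|v(f)-v(g)\|_2^2\le C\,\mathcal B(f,g),\label{B2}\\
|\<Jf-Jg,h\>|^2\le C\,\mathcal B(f,g)\int(|f|+|g|)^{p-2}h^2.\label{B3}
\end{gather}
The first two lines are obtained by integrating the corresponding inequalities for real numbers. The third follows from $|Jf-Jg|\le(p-1)(|f|+|g|)^{p-2}|f-g|$ and the Cauchy--Schwarz inequality.

\begin{Lemma}\label{L3.2} Let $Q_i$ be a stage of length $l\ge1$. There is a function $w\ge0$ with $\|w\|_{p/(p-2)}=1$ such that for at least $l/2$ iterations $k\in Q_i$
$$
\Big(\int w\varphi_k^2\Big)^{1/2}\ge \frac{c\,\de_i\sqrt l}{(\ln(l+1))^{1-2/p}}.
$$
\end{Lemma}

\begin{proof}
By homogeneity we may take $i=0$. Let $Q_0=\{b+1,\dots,b+l\}$ and $M:=\max_{b\le k\le b+l}|f_k|$. For $j<k$ we have $\<Jf_k,f_j-f_k\>=0$, so (\ref{B1}) gives
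\begin{equation}\label{pyth}
\mathcal B(f_j,f_k)\le C(\|f_j\|^p-\|f_k\|^p).
\end{equation}
For each integer $0\le s\le\log_2l$ define
$$
R_s:=\Big(\sum_{1\le j\le l/2^s}\big|v(f_{b+j2^s})-v(f_{b+(j-1)2^s})\big|^2\Big)^{1/2}.
$$
By (\ref{B2}) and (\ref{pyth}), $\|R_s\|_2^2\le C\|f_b\|^p\le C$. The binary expansion of $k-b$ shows that $|v(f_k)|\le|v(f_b)|+\sum_sR_s$ for $b\le k\le b+l$. Hence
\begin{equation}\label{max}
\|M\|^p=\big\|\max_k|v(f_k)|\big\|_2^2\le C\ln^2(l+1).
\end{equation}

The numbers $\|f_{k-1}\|^p-\|f_k\|^p$, $k\in Q_0$, are nonnegative and have sum at most $1$. So at least $l/2$ of them do not exceed $2/l$. For such $k$ we use $\<Jf_k,\varphi_k\>=0$, (\ref{B3}) and (\ref{pyth}) to get
$$
(2^{1-p}\de_0)^2\le|\<Jf_{k-1}-Jf_k,\varphi_k\>|^2\le\frac Cl\int M^{p-2}\varphi_k^2.
$$
Take $w:=(M/\|M\|)^{p-2}$ and apply (\ref{max}).
\end{proof}

Under the assumptions of Lemma \ref{L3.1}, inequality (\ref{crude}) gives $|Q_i|\le C(VK/t)^2$. Since $V\ge 1$, the denominator in Lemma \ref{L3.2} is then at most $C\lambda$, where
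$$
\lambda:=\big(\ln(1+VK/t)\big)^{1-2/p}.
$$

\begin{proof}[Proof of Theorem \ref{T2.1}]
Suppose that $\|f_n\|>2\sigma_K(f_0,\D)$ and $K+n\le D$. Split the first $n+1$ iterations into stages. Square the inequality of Lemma \ref{L3.2} and sum over $k$. H\"older's inequality and {\bf S} give
$$
c\,\de_i^2|Q_i|^2\lambda^{-2}\le\int w\sum_{k\in Q_i}\varphi_k^2\le W^2|Q_i|^{2a}.
$$
Thus $|Q_i|\le(CW\lambda/\de_i)^{1/(1-a)}$. Since $1/r\le1/(1-a)\le2$, Lemma \ref{L3.1} yields
$$
n+1=\sum_i|Q_i|\le C\big(t^{-1}VWK^r\lambda\big)^{1/(1-a)}.
$$
This is impossible for $n$ as in the theorem.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T2.2}]
Here constants may depend on $p$, $U$ and $t$. Averaging over signs gives
\begin{equation}\label{cot}
\Big(\sum_j|c_j|^p\Big)^{1/p}\le U\Big\|\sum_jc_j\psi_j\Big\|,\qquad
\|1^*_{\bigcup B_i}\|_{p'}^{p'}\le U^{p'}\sum_i\|1^*_{B_i}\|_{p'}^{p'}
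\end{equation}
for disjoint sets $B_i$. The first inequality implies {\bf A3} with $K=m$, $D=\infty$, $V=U$, $r=1/p'$.

Suppose that $\|f_n\|>2\sigma_m(f_0,\Psi)$ and split the first $n+1$ iterations into stages. Fix a stage $Q_i$ of length $l\ge1$. By Lemma \ref{L3.2}, at least $l/2$ of its elements have norm at least $\gamma:=c\de_i\sqrt l/\lambda$ in the Hilbert space $L_2(w)$. Let $Z$ be a standard Gaussian vector in their span in $L_2(w)$. For each of these elements $\varphi$, the event $|\int wZ\varphi|\ge\gamma/2$ has probability greater than $0.6$. The event $\|Z\|_{L_2(w)}>4\sqrt l$ has probability at most $1/16$. Hence there are a vector $Z$ with $\|Z\|_{L_2(w)}\le4\sqrt l$ and a set $B_i$ of at least $l/4$ indices selected during $Q_i$ such that
$$
|\<wZ,\psi_j\>|\ge\gamma/2,\qquad j\in B_i.
$$
Since $\|h\|_{L_2(w)}\le\|h\|$ for all $h$, we have $\|wZ\|_{p'}\le4\sqrt l$. The numbers $\<wZ,\psi_j\>$ are the coefficients of $wZ$ in the dual basis. By unconditionality,
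$$
\|1^*_{B_i}\|_{p'}\le8U\sqrt l/\gamma\le C\lambda/\de_i.
$$
The sets $B_i$ are disjoint. For their union $B$, (\ref{cot}) and Lemma \ref{L3.1} give
$$
\|1_B^*\|_{p'}^{p'}\le C\lambda^{p'}\sum_i\de_i^{-p'}\le Cm(\ln(m+1))^\theta.
$$
Therefore $n+1\le4|B|\le4\nu(Cm(\ln(m+1))^\theta)$.
\end{proof}

For the lower bound we need basis elements that hardly interact with a given function. Write $[F]:=\sup_j|\<F,\psi_j\>|$. Note that $\<F,\psi_j\>\to0$ for each $F\in L_{p'}$.

Let $z\in L_p$ be fixed, and let $y_s$ be bounded in $L_p$ and tend to zero in measure. Then $y_s$ and $Jy_s$ tend to zero weakly. Moreover,
\begin{equation}\label{split}
\|J(z+y_s)-Jz-Jy_s\|_{p'}\to0,\qquad\|z+y_s\|^p-\|y_s\|^p\to\|z\|^p.
\end{equation}
These are relations of Brezis--Lieb type. The first follows from the pointwise bound $|J(z+y)-Jz-Jy|\le C(|z||y|^{p-2}+|z|^{p-2}|y|)$. The second follows from the first by pairing with $z+y_s$. Treating small and large indices $j$ separately, we obtain
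\begin{equation}\label{hump}
\limsup_s\,[J(z+y_s)]\le\max\big([Jz],\ \limsup_s\,[Jy_s]\big).
\end{equation}

\begin{Lemma}\label{L3.3} Let $\Psi$ be an unconditional basis of $L_p$, $p>2$. For all positive integers $m,s$ there is a set $A$ with $|A|=m$ such that
$$
\|1_A\|_2\le1/s,\qquad[J1_A]\le2,\qquad m/2\le\|1_A\|^p\le2m.
$$
\end{Lemma}

\begin{proof}
We start with an argument of Kadec and Pe{\l}czy\'nski \cite{KP}. If $\inf_j\|\psi_j\|_2>0$, then averaging over signs and the type $2$ of $L_p$ show that $\Psi$ is equivalent to the unit vector basis of $\ell_2$. This is impossible. So a subsequence of $\Psi$ tends to zero in $L_2$.

Choose the elements of $A$ one at a time, far out in this subsequence. We have $[J\psi_j]=1$. By (\ref{split}) and (\ref{hump}) we can arrange that each element after the first increases $[J1_A]$ by at most $1/m$ and increases $\|1_A\|^p$ by a number in $[1/2,2]$. We can also require every element to have $L_2$ norm at most $1/(sm)$.
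\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T2.2}]
Let $u>0$, and take $B$ with $|B|=\nu(u)$ and $\|1_B^*\|_{p'}\le u^{1/p'}$. We may assume $B\neq\emptyset$. Put $n:=\lfloor|B|/2\rfloor$.

As in Lozanovskii's factorization, let $g=\sum_{j\in B}a_j\psi_j$ maximize $\prod_ja_j$ subject to $a_j>0$ and $\|g\|=1$. The Lagrange condition gives $a_j\<Jg,\psi_j\>=1/|B|$ for $j\in B$. We claim that
\begin{equation}\label{g}
\sum_{j\in B}a_j\le u^{1/p'},\qquad\sigma_n(g,\Psi)\ge\frac1{2U}.
\end{equation}
The sum equals $\<1_B^*,g\>$, which proves the first inequality. For the second, let $G$ be $n$-sparse, and let $P$ be the coordinate projection onto the indices of $B$ that $G$ does not use. Then $U\|g-G\|\ge\<Jg,P(g-G)\>\ge1/2$.

Put $\tau:=(2U)^{-p}u^{-1/p'}$ and define $\beta>0$ by $\beta^{p-1}=\tau/4$. Let $y_s=1_{A}$ be given by Lemma \ref{L3.3} for $m$ and $s$. Run the WCGA with $t=1$ on $f_0^s:=g+\beta y_s$. Clearly $\sigma_m(f_0^s,\Psi)\le1$.

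We show by induction on $k\le n$ that, along a subsequence of $s$, the first $k$ selected elements do not depend on $s$. Assume this for some $k\le n$. The approximants $G_k^s$ are bounded and lie in a fixed finite-dimensional space. Passing to a subsequence, we may assume that they converge to some $G$. Put $z_k:=g-G$. Since $J$ is uniformly continuous on bounded sets, (\ref{split}) gives
$$
Jf_k^s=Jz_k+\beta^{p-1}Jy_s+o(1)\quad\text{in } L_{p'}.
$$
So $Jf_k^s\to Jz_k$ weakly, and $Jz_k$ annihilates the selected elements. By (\ref{g}),
$$
(2U)^{-p}\le\|z_k\|^p=\<Jz_k,g\>\le[Jz_k]\,u^{1/p'}.
$$
Hence $\liminf_s[Jf_k^s]\ge[Jz_k]\ge\tau$. As $\beta^{p-1}[Jy_s]\le\tau/2$, for large $s$ the next selected element $\varphi$ satisfies $|\<Jz_k,\varphi\>|\ge\tau/3$. Only finitely many elements of $\Psi$ do so. One more passage to a subsequence completes the induction.

For $k=n$, (\ref{split}) now gives
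$$
\liminf_s\|f_n^s\|^p\ge\beta^pm/2=c(p,U)\,m/u.
$$
This exceeds $C_0^p$ when $u=cm$ with a small $c=c(p,U,C_0)$. Then $\N(m,\Psi)\ge n+1\ge\nu(cm)/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2.1}]
Constants here depend on the basis. If $\N(m,\Psi)\lesssim m$, then $\nu(u)\lesssim u$, that is, $\|1_B^*\|_{p'}\ge c|B|^{1/p'}$. By unconditionality, the $k$th largest of the numbers $|\<F,\psi_j\>|$ is at most $Ck^{-1/p'}\|F\|_{p'}$. Taking $F=F_{1_A}$ and summing, we get $\|1_A\|\le C|A|^{1/p}$. The reverse inequality is contained in (\ref{cot}).
\end{proof}

\section{Examples}

In Examples 1--4 we assume $2<p<\infty$.

{\bf Example 1.} Let $\Psi$ be a greedy basis of $L_p$. Democracy and Lemma \ref{L3.3} give $\|1_B\|\lesssim|B|^{1/p}$. Since $\<1_B^*,1_B\>=|B|$, we get $\|1_B^*\|_{p'}\gtrsim|B|^{1/p'}$, and so $\nu(u)\lesssim u$. Theorem \ref{T2.2} gives
$$
\N(m,\Psi)\lesssim m(\ln m)^\theta.
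$$
This is Theorem \ref{T1.2}(i).

\medskip
{\bf Example 2.} We construct the basis of Theorem \ref{T1.2}(ii). The residuals will carry a peak of height about $(\ln N)^{2/p}$, the largest that (\ref{max}) allows, which travels along $N$ intervals. Each move of the peak leaves a small oscillation on top of it. The oscillation adds little to the norm, but $J$ magnifies it. As a result the algorithm spends about $(\ln N)^\theta$ iterations removing it before the peak moves again.

The travelling peak is a nonlinear analogue of Menshov's example for the Rademacher--Menshov theorem (see \cite{KS}). For an integer $N\ge2$ define an even function $L$ by
$$
L(x):=1+\ln(N/|x|)\quad\text{for }1\le|x|\le N,
$$
with $L(0):=L(1)$ and $L(x):=1$ for $|x|\ge N$. Put
$$
\rho:=L^{2/p},\qquad\Lambda:=\rho(0)=(1+\ln N)^{2/p},\qquad X:=\{-N,\dots,2N\}.
$$

\begin{Lemma}\label{L4.1} Let $e_x\in L_p$, $x\in X$, have norm one and disjoint supports. Let $Y\subset L_p$ be a subspace isometric to $\ell_2^{N+1}$ whose elements vanish on these supports. There are a constant $A=A(p)>0$ and $\zeta_0,\dots,\zeta_N\in Y$, with $\|\zeta_{j-1}-\zeta_j\|$ independent of $j$, such that the functions
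$$
u_n:=\sum_{x\in X}\rho(x-n)e_x+\zeta_n,\qquad d_j:=u_{j-1}-u_j
$$
satisfy, for $0\le n,k\le N$ and $1\le j\le N$,
\begin{gather}
\<Ju_n,u_k\>=A(2N-|n-k|),\label{u1}\\
\Big\|\sum_jc_jd_j\Big\|\le C\Big(\sum_j|c_j|^p\Big)^{1/p},\label{u2}\\
\int|u_n|^{p-2}d_j^2\le C.\label{u3}
\end{gather}
\end{Lemma}

\begin{proof}
{\it Fourier estimates.} For $\alpha\in\{2/p,2/p'\}$ consider the sequence $w_\alpha:=L^\alpha-1$ on $\mathbb Z$. It is even, it vanishes for $|x|\ge N$, and $\sum_xw_\alpha(x)\le CN$. Since $|\alpha-1|<1$ and $L\ge1$,
\begin{equation}\label{slow}
L(x)^{\alpha-1}\le L(y)^{\alpha-1}\big(1+|\ln(x/y)|\big),\qquad1\le x,y\le N.
\end{equation}
Differentiating $L^\alpha$ twice, we find for the central second differences
\begin{equation}\label{diff}
|\Delta^2w_\alpha(x)|\le CL(x)^{\alpha-1}x^{-2}\quad(1\le x<N),\qquad|\Delta^2w_\alpha(N)|\le C/N.
\end{equation}
They vanish for $x>N$. The Fourier transform $\widehat w_\alpha(\xi):=\sum_xw_\alpha(x)e^{ix\xi}$ satisfies
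$$
(2-2\cos\xi)\,\widehat w_\alpha(\xi)=\sum_x\Delta^2w_\alpha(x)(1-\cos x\xi).
$$
Let $1/N\le|\xi|\le\pi$ and $y:=\max(1,1/|\xi|)$. By (\ref{diff}), (\ref{slow}) and $L(y)\le N/y$, the modulus of the right side is at most
$$
C\sum_{1\le x<N}L(x)^{\alpha-1}\min(x^{-2},y^{-2})+\frac CN\le\frac{CL(y)^{\alpha-1}}y.
$$
Thus
\begin{equation}\label{four}
|\widehat w_\alpha(\xi)|\le CL(y)^{\alpha-1}/|\xi|.
\end{equation}
Also $|\widehat w_\alpha|\le CN$ everywhere. Because $2/p+2/p'=2$, the powers of $L(y)$ cancel in the product:
\begin{equation}\label{prod}
|\widehat w_{2/p}(\xi)\,\widehat w_{2/p'}(\xi)|\le C\min(N^2,\xi^{-2}),\qquad|\xi|\le\pi.
\end{equation}

{\it Choice of $\zeta_n$.} We have $\rho=1+w_{2/p}$ and $\rho^{p-1}=1+w_{2/p'}$. Hence
$$
P(n,k):=\sum_{x\in X}\rho(x-n)^{p-1}\rho(x-k)=P_0+(w_{2/p}*w_{2/p'})(n-k),
$$
where $0\le P_0\le CN$ does not depend on $n,k$. So $P$ is a symmetric Toeplitz matrix.

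For real $c_0,\dots,c_N$ put $S_j:=c_0+\dots+c_j$ and $E(c):=NS_N^2+\sum_{j<N}S_j^2$. Summation by parts gives
$$
\sum_nc_ne^{in\xi}=S_Ne^{iN\xi}+(1-e^{i\xi})\sum_{j<N}S_je^{ij\xi}.
$$
By Parseval's identity and (\ref{prod}), $|\sum_{n,k} c_nc_kP(n,k)|\le CE(c)$. On the other hand,
$$
\sum_{n,k}c_nc_k(2N-|n-k|)=2\sum_{j<N}(S_N^2-S_NS_j+S_j^2),
$$
which lies between $E(c)$ and $3E(c)$. Therefore, if $A=A(p)$ is large, the quadratic form of the Toeplitz matrix
$$
\Gamma(n,k):=A(2N-|n-k|)-P(n,k)
$$
lies between $E(c)$ and $CE(c)$. In particular, $\Gamma$ is the Gram matrix of some $z_0,\dots,z_N\in Y$ with respect to the inner product $(\cdot,\cdot)$ of $Y$. Its diagonal entry $\omega$ satisfies $N\le\omega\le CN$.

Put $\zeta_n:=\omega^{1/p-1/2}z_n$. Differentiating $\|\cdot\|^p$ inside $Y$ gives
$$
\<J\zeta_n,\zeta_k\>=\|\zeta_n\|^{p-2}(\zeta_n,\zeta_k)=\Gamma(n,k).
$$
This proves (\ref{u1}). The upper bound for the form of $\Gamma$ gives
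\begin{equation}\label{zeta}
\Big\|\sum_{j=1}^Nc_j(\zeta_{j-1}-\zeta_j)\Big\|\le CN^{1/p-1/2}\Big(\sum_j c_j^2\Big)^{1/2}\le C\Big(\sum_j|c_j|^p\Big)^{1/p}.
\end{equation}

{\it Proof of (\ref{u2}) and (\ref{u3}).} The coefficient of $e_x$ in $d_j$ is $k(x-j)$, where $k(x):=\rho(x+1)-\rho(x)$. By (\ref{four}), $2/p<1$ and $|\widehat w_{2/p}|\le CN$, we have $|\widehat k|\le C$. By (\ref{diff}), for every integer $y\ne0$,
$$
\sum_{|x|>2|y|}|k(x-y)-k(x)|\le|y|\sum_{|x|\ge|y|}|\Delta^2w_{2/p}(x)|\le C.
$$
By the Calder\'on--Zygmund theorem on $\mathbb Z$ (see \cite{CW}, Chapter III), a kernel with these two properties defines a convolution operator on $\ell_p(\mathbb Z)$ of norm at most $C$. Together with (\ref{zeta}) this gives (\ref{u2}).

Next, $|k(x)|\le CL(x)^{2/p-1}/(1+|x|)$, so (\ref{slow}) with $y=1$ yields
$$
\sum_xk(x)^2\le CL(1)^{4/p-2}=C\Lambda^{2-p}.
$$
By H\"older's inequality the integral in (\ref{u3}) is at most
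$$
\Lambda^{p-2}\sum_xk(x)^2+\|\zeta_n\|^{p-2}\|\zeta_{j-1}-\zeta_j\|^2\le C+CN^{1-2/p}N^{2/p-1}\le C.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.2}(ii)]
We choose the parameters in this order: a small $\kappa=\kappa(p,\e)\in(0,1)$, a large integer $N_0=N_0(p,\kappa)$, and then, for each $N\ge N_0$, a power of two $R$ and a large integer $s$. The constants $C,c,C_1,C_2,c_1$ depend only on $p$. Put $\eta:=\Lambda^{1-p/2}\le1$.

{\it Step 1. The basis.} For each $N\ge N_0$ take pairwise disjoint dyadic intervals $I_1,\dots,I_N$, $E$ and $E_x$, $x\in X$, inside $\Omega_N:=[2^{-N},2^{-N+1})$. Let $H_j\in\H_p$ be the Haar function of $I_j$. For $1\le j\le N$ split $E_j$ into $R$ equal intervals, and let $h_{j,1},\dots,h_{j,R}\in\H_p$ be their Haar functions. Put $h_j:=R^{-1/p}\sum_ih_{j,i}$, so that $|h_j|=|E_j|^{-1/p}$ on $E_j$.

We call the following intervals {\it basic}: the $I_j$, the interval $E$, the $E_x$ with $x\notin[1,N]$, and the supports of the $h_{j,i}$. Let $2l_0$ be the least of their lengths, and assume $2^{-s}\le l_0$.

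Let $e_x$ vanish outside $E_x$ and equal $|E_x|^{-1/p}$ times the Rademacher function of period $2^{-s}$ on $E_x$. Let $Y$ be spanned by $N+1$ functions that vanish outside $E$, are $2^{-s}$-periodic on $E$, and are independent standard Gaussian variables on each period. Then $Y$ is isometric to $\ell_2^{N+1}$. Take $u_n$ and $d_j$ from Lemma \ref{L4.1}. The number $b_*:=\|d_j+\eta h_j\|$ does not depend on $j$ and is at most $C$.

For $\mu\in[1,2]$ define $b(\mu)>0$ and $\chi(\mu)$ by
$$
\mu\,b(\mu)^{p-1}=\kappa^pA,\qquad
\chi(\mu):=\frac{\mu(b(\mu)+\mu)^{p-1}+\kappa^pA}{(\mu^p+\kappa^pb_*^p)^{1/p}}.
$$
As $\kappa\to0$ we have $\chi(\mu)\to\mu^{p-1}$, uniformly in $\mu$ and $N$. For small $\kappa$ we can therefore choose $\mu_j\in[1,2]$ with
$$
\chi(\mu_1)>\chi(\mu_2)>\dots>\chi(\mu_N)>1/2.
$$
Define
$$
g_j:=\mu_jH_j+\kappa(d_j+\eta h_j),\qquad\psi_j:=g_j/\|g_j\|.
$$
For every $N\ge N_0$ replace the functions $H_j$ in $\H_p$ by the corresponding $\psi_j$. Call the resulting system $\Psi$, and let $T$ be the linear map that performs the replacement.

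The replaced Haar functions have disjoint supports. So their coefficients in the expansion of any $f$ have $\ell_p$ norm at most $\|f\|$. By (\ref{u2}) and the disjointness of the $\Omega_N$, we get $\|T-I\|\le C\kappa<\e$. Hence $\Psi$ is a basis equivalent to $\H_p$, and so it is greedy.

{\it Step 2. The intended residuals.} Fix $N$, and for $0\le n\le N$ put
$$
y_n:=\kappa u_n+\sum_{j=1}^Nb(\mu_j)H_j+\sum_{j>n}\mu_jH_j.
$$
By (\ref{u1}), $\|y_0\|\le C_2N^{1/p}$. Let $\Psi_n$ consist of all $\psi_j$ and $h_{j,i}$ with $j\le n$. We have
\begin{equation}\label{step}
y_{n-1}-y_n=g_n-\kappa\eta h_n\in\sp\Psi_n.
\end{equation}
On each $E_j$ the function $y_n$ is a multiple of $e_j$, so $\<Jy_n,h_{j,i}\>=0$ for all $j,i$. By (\ref{u1}), $\<Ju_n,d_j\>$ equals $-A$ for $j\le n$ and $A$ for $j>n$. Hence
\begin{equation}\label{clean}
\<Jy_n,\psi_j\>=0\quad(j\le n),\qquad\<Jy_n,\psi_j\>=\chi(\mu_j)\quad(j>n).
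\end{equation}
In particular, $y_n$ is the residual of the best approximation of $y_0$ from $\sp\Psi_n$.

{\it Step 3. The other elements of $\Psi$.} Let $y$ lie in the span of the $H_j$, $h_{j,i}$, $e_x$ and $Y$, with $\|y\|\le C_2N^{1/p}$. We claim that, if $s$ is large enough, then for all such $y$
\begin{equation}\label{other}
|\<Jy,\psi\>|\le1/4,\qquad\psi\in\Psi\setminus\Psi_N.
\end{equation}
The modified elements that belong to other values of $N$ vanish on $\Omega_N$. So we only need to consider Haar functions.

On each basic interval $y$ is symmetrically distributed, so $Jy$ has mean zero there. Thus the correlation is zero unless the support $I$ of $\psi$ lies in a basic interval. In that case, since $\psi$ is not one of the $H_j$ or $h_{j,i}$, the function $y$ is $2^{-s}$-periodic on a dyadic interval of length at least $l_0$ containing $I$. If $|I|>2^{-s}$, the correlation is again zero. If $|I|\le2^{-s}$, it is at most
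$$
\|y\|_{L_p(I)}^{p-1}\le(2^{-s}/l_0)^{1/p'}(C_2N^{1/p})^{p-1}.
$$
We choose $s$ to make this at most $1/4$.

{\it Step 4. Intermediate residuals.} Let $1\le n\le N$. Let $y$ be the residual of the best approximation of $y_0$ from the span of $\Psi_{n-1}$, $\psi_n$ and a proper, possibly empty, subset of $\{h_{n,1},\dots,h_{n,R}\}$.

By (\ref{step}), one of the competing residuals is $y_{n-1}-g_n=y_n-\kappa\eta h_n$. Also $Jy_n$ annihilates both $y-y_n$ and $h_n$. Using (\ref{B1}) twice, we get
$$
\mathcal B(y,y_n)\le C\,\mathcal B(y_n-\kappa\eta h_n,y_n)\le C\kappa^p\Lambda^{p-2}\eta^2=C\kappa^p.
$$
By (\ref{B2}) it follows that $\|y-y_n\|\le C\kappa$.

From (\ref{u3}) and $\Lambda^{p-2}\eta^2=1$ we have $\int|y_n|^{p-2}\psi_j^2\le C$. By H\"older's inequality, $\int|y-y_n|^{p-2}\psi_j^2\le C$ as well. Now (\ref{B3}) and (\ref{clean}) give
\begin{equation}\label{coarse}
|\<Jy,\psi_j\>|\le C_1,\qquad1\le j\le N,
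\end{equation}
with some $C_1\ge1$. For $j>n$ the function $y$ is a multiple of $e_j$ on $E_j$, so $\<Jy,h_{j,i}\>=0$.

It remains to estimate the correlation with an element $h_{n,i}$ that has not been used. On its support
$$
y=a_1e_n-a_2\kappa\eta h_n,
$$
where $a_2$ is the coefficient of $g_n$ in $y_0-y$. We have
$$
a_1-\kappa\Lambda=\<Je_n,y-y_n\>,\qquad\mu_n(1-a_2)=\<JH_n,y-y_n\>.
$$
Both numbers are at most $C\kappa$ in modulus. If $\kappa$ is small and $N_0$ is large, then $1/2\le a_2\le3/2$ and $a_1-a_2\kappa\eta\ge\kappa\Lambda/2$. The signs of $e_n$ and $h_n$ are independent on the support of $h_{n,i}$. Therefore
\begin{equation}\label{fine}
|\<Jy,h_{n,i}\>|=\frac{(a_1+a_2\kappa\eta)^{p-1}-(a_1-a_2\kappa\eta)^{p-1}}{2R^{1/p'}}\ge\frac{c_1\kappa^{p-1}\Lambda^{p/2-1}}{R^{1/p'}}.
\end{equation}
Let $R$ be the largest power of two for which the right side of (\ref{fine}) exceeds $C_1$. It exists if $N_0$ is large, and
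$$
R\ge c(p,\kappa)\Lambda^{(p/2-1)p'}\ge c(p,\kappa)(\ln N)^\theta.
$$

{\it Step 5. Running the algorithm.} Let $f$ be $4^{-1/(p-1)}$ times the sum of $m$ elements of $\H_p$ with disjoint supports in $[1/2,1]$. It is $m$-sparse with respect to $\Psi$. Its correlation is $1/4$ with each of these $m$ elements and zero with all other elements of $\Psi$. Run the WCGA with $t=1$ on $f_0:=f+y_0$.

As long as only elements of $\Psi_N$ have been selected, the residual has the form $f+y$ with $y$ as in Step 3. Then every element outside $\Psi_N$ has correlation at most $1/4$. Suppose the selected set is $\Psi_{n-1}$, where $n\le N$. The residual is $f+y_{n-1}$, and by (\ref{clean}) the algorithm must select $\psi_n$. By Step 4 and the choice of $R$, it must then select all of $h_{n,1},\dots,h_{n,R}$, in some order. At that point the selected set is $\Psi_n$.

By induction, the residual after $N(R+1)$ iterations is $f+y_N$. Thus
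$$
\|f_{N(R+1)}\|\ge\|f\|=4^{-1/(p-1)}m^{1/p},\qquad\sigma_m(f_0,\Psi)\le\|y_0\|\le C_2N^{1/p}.
$$
For large $m$ take $N=\lfloor c(p,C_0)m\rfloor$, with a constant so small that the first quantity exceeds $C_0$ times the second. We obtain $\N(m,\Psi)>NR\gtrsim m(\ln m)^\theta$. The matching upper bound is Example 1.
\end{proof}

{\bf Example 3.} Let $\Psi=\H_p^d$. This basis is unconditional, and its dual basis is $\H_{p'}^d$. Wojtaszczyk \cite{W} proved that
$$
\|1_B^*\|_{p'}\ge c(p,d)\,|B|^{1/p'}\big(\ln(|B|+1)\big)^{(d-1)(1/2-1/p')}.
$$
Hence $\nu(u)\lesssim u(\ln u)^{(d-1)\theta/2}$. Conversely, let $B$ correspond to all dyadic boxes of volume $2^{-l}$. Then $|B|\asymp l^{d-1}2^l$, while
$$
\|1_B^*\|_{p'}\le\|1_B^*\|_2\asymp l^{(d-1)/2}2^{l/p'}.
$$
It follows that $\nu(u)\asymp u(\ln u)^{(d-1)\theta/2}$. Theorem \ref{T2.2} now gives Theorem \ref{T1.3}.

\medskip
{\bf Example 4.} Unconditionality is not needed for a nearly linear bound. Let $\Psi$ be a quasi-greedy basis of $L_p$, that is, a basis for which expansions converge when ordered by decreasing size of the coefficients. Suppose that $\|1_B\|\asymp|B|^a$ with $1/p\le a\le1/2$.

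It is known (see \cite{W}, \cite{DKKT}) that the same estimate then holds for sums with arbitrary signs, and that the $k$th largest coefficient of $f$ is at most $C(\Psi)k^{-a}\|f\|$. Averaging over signs gives {\bf S}. Summing over $k$ gives {\bf A3} with $r=1-a$. By Theorem \ref{T2.1},
$$
\N(m,\Psi)\lesssim m(\ln m)^{(1-2/p)/(1-a)}.
$$

{\bf Example 5.} We prove Theorem \ref{T1.4}. Let $1<p<\infty$ and $q=\min(p,2)$.

By the theorem of Gurarii--Gurarii and James (see \cite{J}), for every normalized Schauder basis of $L_p$ there is an $s<\infty$ such that the coefficient map is bounded from $L_p$ to $\ell_s$. We may take $s\ge2$. Then {\bf A3} holds with $r=1-1/s$, and (\ref{power}) gives the first assertion of part (ii). For unconditional bases cotype allows $s=\max(p,2)$, which gives the upper bound in part (i).

Let $\Psi^0$ be an unconditional basis of $L_p$ with a subsequence equivalent to the unit vector basis of $\ell_q$. For $p\le2$ the Haar basis will do. For $p>2$ such a basis exists because $L_p$ is isomorphic to $L_p\oplus\ell_2$. In the latter case $\nu(u)\gtrsim u^{2/p'}$, so Theorem \ref{T2.2} proves part (i) for $p>2$.

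The remaining lower bounds follow from this claim: {\it for each $r\in[1/2,1)$ there is a Schauder basis $\Psi$ of $L_p$, unconditional if $r=1/2$, with $\N(m,\Psi)\gtrsim m^{rq'}$.}

Complete the finitely supported real sequences in the Hilbert norm
$$
\Big(\int_{-\pi}^\pi\Big|\sum_{k\ge1}c_ke^{ik\xi}\Big|^2|\xi|^{2r-1}d\xi\Big)^{1/2}.
$$
By Babenko's theorem \cite{B} the unit vectors form a Schauder basis, which is orthogonal if $r=1/2$. Use the bound $|\sum_{k\le m}e^{ik\xi}|\le\min(m,\pi/|\xi|)$. It shows that the sum of the first $m$ unit vectors has norm $\lesssim m^{1-r}$. With the Cauchy--Schwarz inequality, it also shows that the sum of the first $m$ coordinate functionals has norm $\lesssim m^r$.

Through the isomorphism of $L_p\oplus\ell_2$ with $L_p$ we get a basis $\Xi$ of $L_p$, unconditional if $r=1/2$, with the following property. For each $m$ there are an $m$-sparse $y_m$ and $\Theta_m\in L_{p'}$ such that
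$$
\|y_m\|=\<\Theta_m,y_m\>=1,\qquad\|\Theta_m\|_{p'}\lesssim1,\qquad\sup_{\psi\in\Xi}|\<\Theta_m,\psi\>|\lesssim m^{-r}.
$$
Define $T_mf:=f+\<\Theta_m-Jy_m,f\>y_m$. The inverse of $T_m$ is obtained by changing the plus sign to a minus sign, so the $T_m$ are uniformly bounded together with their inverses. Also $T_my_m=y_m$ and $\<Jy_m,T_mf\>=\<\Theta_m,f\>$. Let $\Psi^m$ be the normalization of $T_m\Xi$. Then $y_m$ is $m$-sparse with respect to $\Psi^m$, and its correlations with all elements of $\Psi^m$ are $\lesssim m^{-r}$.

Identify $L_p$ with the $\ell_p$-sum of copies of itself on disjoint sets, numbered $0,1,2,\dots$. Place $\Psi^m$ in the $m$th copy. Enumerate the union $\Psi$ so that the order within each $\Psi^m$ is preserved. Then $\Psi$ is a Schauder basis, unconditional if $r=1/2$.

Let $g$ be $n^{-1/q}$ times the sum of $2n$ elements of the $\ell_q$-subsequence of $\Psi^0$. Then $\|g\|\lesssim1$ and $\sigma_n(g,\Psi^0)\gtrsim1$. Fix a constant $\beta$ that exceeds $C_0\|g\|$ for all $n$, and run the WCGA with $t=1$ on $f_0:=g+\beta y_m$. Suppose at most $n$ elements have been selected, all from $\Psi^0$. The residual is $z+\beta y_m$ with $z$ in copy $0$, and
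$$
1\lesssim\|z\|^p=\<Jz,g\>\le2n^{1/q'}\sup_{\psi\in\Psi^0}|\<Jz,\psi\>|.
$$
Take $n=\lfloor c\,m^{rq'}\rfloor$ with a small $c=c(p,r,C_0)$. Then this supremum exceeds all correlations of $\beta y_m$, and the next element again comes from $\Psi^0$. Hence $\|f_n\|\ge\beta>C_0\sigma_m(f_0,\Psi)$. This proves the claim and Theorem \ref{T1.4}.

\section{Discussion}

Following \cite{T}, call a basis $\phi$-greedy with respect to the WCGA if $\N(m,\Psi)\lesssim m\phi(m)$. Our results identify the admissible functions $\phi$ for three classes of bases of $L_p$.

For greedy bases and $p>2$ the best function is $\phi(m)=(\ln m)^{\theta}$. For unconditional bases it is $m^{1-2/p}$ when $p\ge2$ and $m^{p'/2-1}$ when $p\le2$. These exponents agree with those found in \cite{D} for the sequence space $\ell_p(\ell_2)$. For Schauder bases, $\phi$ is admissible if and only if $\phi(m)\gtrsim m^{\gamma}$ for every $\gamma<\max(1,p'-1)$. Thus the powers in Examples 3, 5, 5q, 6 and 6q of \cite{T} are optimal in $L_p$ for their classes, whereas the power in Example 4 of \cite{T} can be lowered to $1$ at the cost of a logarithmic factor.

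Theorem \ref{T2.2} explains these differences. The WCGA selects by the size of the coefficients of $Jf_n$ in the dual basis. Its cost is therefore governed by the number of dual basis elements whose sum fits in a ball of radius about $m^{1/p'}$. The extra logarithm comes from the fact that $Jf_n$ changes with $n$. Example 2 shows that this effect is real. It occurs for $t=1$, however ties are broken, and for every constant $C_0$.

Problem 18 of \cite{AAT} asks for a description of the bases of $L_p$ that are almost greedy with respect to the WCGA. For $p>2$, Corollary \ref{C2.1} gives a necessary condition for unconditional bases. Theorem \ref{T1.2}(ii) shows that no property shared by all small perturbations of $\H_p$ can be sufficient. We have not determined the exact power of the logarithm for the unperturbed bases $\H_p^d$. The two exponents in Theorem \ref{T1.3} differ by $\theta<1$ in every dimension.

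We close with a summary. First, for $p>2$ we estimated whole stages of the algorithm, instead of single iterations, and so replaced a power loss by a logarithmic one for all greedy bases. Second, we built a basis for which exactly this logarithm is needed. Third, we obtained two-sided bounds for every unconditional basis when $p>2$, and the optimal exponents for the classes of unconditional and Schauder bases for all $1<p<\infty$.

\end{document}
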